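\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{lema}{Lemma}
\newcounter{remark}
\newenvironment{remark}{\refstepcounter{remark}\par\medskip\noindent{\bf Remark \theremark}\ }{\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{First order bounds at nearly optimal cost for finite horizon control problems with Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper we study fully discrete dynamic programming approximations of finite horizon problems with bounded Lipschitz data, $d$ state variables and a compact control set in $\R^m$. For the semi-Lagrangian method with time step $h$ and piecewise linear elements of size $k$, de Frutos and Novo stated an $O(h+k)$ bound, under a convexity assumption and with a constant that depends on the computed controls. We show that the bound fails for that method. We then prove it, with neither restriction, for a variant on uniform grids whose nodal values are defined by linear programs. When the data are also Lipschitz in the control, we give a deterministic algorithm that computes the value function on a bounded set with maximum norm error $\eps$ in $O(\eps^{-(d+m+1)-\eta})$ real number operations, for any fixed $\eta>0$. If the control set is a cube, no deterministic algorithm has an exponent below $d+m+1$. A randomized extension with the same expected cost returns $\eps$-optimal controls for all initial conditions in the bounded set.
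\end{abstract}

\section{Introduction}
The value function of a finite horizon control problem solves a Hamilton--Jacobi--Bellman equation, and with Lipschitz data it is in general only Lipschitz. Samples of the data on a grid with time step $h$ and mesh size $k$ determine it up to an error of order $h+k$. We ask whether a fully discrete method can reach this accuracy in the maximum norm, and at what cost.

For the semi-Lagrangian method with piecewise linear interpolation the classical bound is $O(\sqrt h+k/\sqrt h)$, see \cite{FG} and \cite[Theorem 2.1]{AM}. De Frutos and Novo \cite[Theorem 3]{FN}, building on \cite{FN0}, state the bound $C_1h+C_2k$. They assume that the set of velocities and running costs is convex, a condition they call (CA). Their constant $C_2$ depends on a discrete Lipschitz constant $L_u$ of the computed controls. A related bound is stated in \cite{AM}. However, the term $k/\sqrt h$ is really present, even when (CA) holds and $L_u=0$ (Lemma \ref{counter}). It is the familiar numerical diffusion of monotone schemes, cf.\ \cite{TT}. In that example, an error $\eps$ with $h$ of order $\eps$ needs $k=O(\eps^{3/2})$, that is, of the order of $\eps^{-3d/2-1}$ minimizations over the control set.

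By changing the method we obtain the following results.
\begin{itemize}
\item We keep the dynamic programming inequalities at the nodes of a uniform grid, but impose them on trigonometric polynomials. The error is then at most $C(h+k)$ (Theorem \ref{main}). We need neither (CA), nor any property of the controls, nor Lipschitz continuity in the control variable, nor a relation between $h$ and $k$.
\item Under the boundedness and Lipschitz assumptions of \cite{FN}, a local version of the method reaches error $\eps$ in $O(\eps^{-(d+m+1)-\eta})$ operations (Theorem \ref{cost}). Up to the factor $\eps^{-\eta}$, this is the cost of one run of the method of \cite{FN} with $h=k=\eps$ and a search over $\eps^{-m}$ controls. When the control set is a cube, the exponent is optimal among deterministic algorithms (Theorem \ref{lower}).
\item At the same expected cost, a randomized algorithm finds $\eps$-optimal piecewise constant controls for all initial conditions in a bounded set (Theorem \ref{controls}). Its output is always correct.
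\end{itemize}

Earlier first order results concern weaker norms, smoother data or the time discretization alone. Sandberg \cite{San} treats Euler's method for nonconvex differential inclusions. The tree structure algorithm is of first order for semiconcave data if nodes are merged only at distance $O(h^2)$ \cite{SAF}. First order bounds in $L^1$, for semiconcave data and smooth convex Hamiltonians, are given in \cite{BC}. Chow and Tsitsiklis \cite{CT} found an optimal coarse-to-fine algorithm for discrete time problems with Lipschitz transition densities. We know of no published method with the cost of Theorem \ref{cost} for the present class of problems.

Several of our tools come from earlier work. Maximizing over subsolutions is the linear programming approach to control \cite{Vin,dFVR,LHPT}. For polynomial data, convergence rates of its sum-of-squares version are in \cite{KHJ,STL}. Subsolutions are mollified as in \cite{Kry}. Our solver uses the regularizer of Sherman \cite{She}, analyzed in the spirit of \cite{CST}, the extrapolated iteration of \cite{KLL}, and the idea of evaluating expensive terms less often than cheap ones \cite{LO}. For the controls we borrow a reflection step from slice sampling \cite{Neal}, and from \cite{BFKL} the device of solving again for the nodes not yet served. The main work here is to recover pointwise comparison for discretizations that are not monotone (Theorem \ref{main} and Lemma \ref{stage}).

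The paper is organized as follows. Section 2 fixes the assumptions. Section 3 contains the counterexample and the new scheme, whose error is bounded in Section 4. Sections 5 and 6 deal with the computation of the value function and of the controls. The interpolation estimates and the analysis of the solver are left to two appendices.

\section{Model problem and preliminary results}
Let $U\subset\R^m$, $m\ge1$, be compact and let $\lambda\ge0$. For $x\in\R^d$, $s\in[0,T]$ and a measurable control $u$ with values in $U$, let $y$ solve
$$
\dot y(t)=f(y(t),u(t),t),\qquad y(s)=x .
$$
The cost and the value function are
$$
J_{x,s}(u)=\int_s^TL(y(t),u(t),t)e^{-\lambda(t-s)}dt+g(y(T))e^{-\lambda(T-s)},\qquad v(x,s)=\inf_uJ_{x,s}(u).
$$
We want to approximate $v$ on $\overline\Omega\times[0,T]$, where $\Omega\subset\R^d$ is bounded. We use two assumptions, both made in \cite{FN}.
\begin{itemize}
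\item[(A1)] $f$, $L$, $g$ are bounded and continuous. They are Lipschitz in $x$ and $s$, uniformly in $u$, with constants $L_f$, $L_L$, $L_g$.
\item[(A2)] $f$ and $L$ are Lipschitz in $u$, uniformly in $x$ and $s$.
\end{itemize}

We first normalize the problem. The function $e^{-\lambda s}v$ is the value function of the undiscounted problem with costs $e^{-\lambda s}L$ and $e^{-\lambda T}g$. Next we multiply the data by a compactly supported Lipschitz cutoff, with values in $[0,1]$, that equals one within distance $T\sup|f|$ of $\Omega$, and we extend them periodically from a cube containing its support. Trajectories that start in $\overline\Omega$, and their costs, are not affected. After scaling time, space and costs we may therefore assume
$$
T=1,\qquad\lambda=0,\qquad x\in\T^d=\R^d/\mathbb Z^d,\qquad|v|\le1/2 .
$$
This normalization is in force everywhere except in \eqref{SL}, Lemma \ref{counter} and Theorem \ref{lower}. We extend $f$ and $L$ to $s\in\R$ by their values at $s=0$ and $s=1$.

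We write $z=(x,s)$, and $|\cdot|$ denotes the Euclidean norm or the distance it induces on the torus. The convex hull of $\{(f(x,u,s),L(x,u,s)):u\in U\}$ is denoted by $\mathcal F(z)$. Constants $C$ depend only on $d$, $m$, $\Omega$, $U$, $T$, $\lambda$ and the constants in the assumptions, unless otherwise stated.

\begin{lema}\label{basic}
Assume {\rm(A1)}. Then $v$ has a Lipschitz extension to $\T^d\times\R$, with constant $\Lambda=(L_L+L_g)e^{L_f}$ in $x$, such that almost everywhere
\begin{equation}\label{sub}
\partial_sv+f(x,u,s)\cdot\nabla_xv+L(x,u,s)\ge0\qquad\forall u\in U.
\end{equation}
Moreover, for all $z,z'$, all $(\bar f,\bar L)\in\mathcal F(z')$ and all $t\ge0$,
\begin{equation}\label{seg}
v(z)\le t\bar L+v(z+t(\bar f,1))+Ct(t+|z-z'|).
\end{equation}
\end{lema}
\begin{proof}
On $\T^d\times[0,1]$ the Lipschitz bounds follow from Gronwall's lemma and the dynamic programming principle, see \cite[Chapter III]{Bardi}. The same principle with a constant control gives \eqref{sub} at the points of differentiability. Put $v=g(x)+C_v(s-1)$ for $s>1$ and $v=v(x,0)+C_vs$ for $s<0$, with $C_v=\Lambda\sup|f|+\sup|L|$. Then \eqref{sub} holds there too.

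By linearity, $\partial_sv+\bar f\cdot\nabla_xv+\bar L\ge-C|\cdot-z'|$ almost everywhere. By Fubini's theorem, for almost every $z$ this can be integrated along the segment from $z$ to $z+t(\bar f,1)$. This gives \eqref{seg} for almost every $z$, and by continuity for every $z$.
\end{proof}

\section{Fully discrete approximation}
Let $h=1/N$ and $t_n=nh$. The method of \cite{FN} computes continuous piecewise linear functions $\hat v^n$, on a triangulation with nodes $x_i$, by
\begin{equation}\label{SL}
\hat v^n(x_i)=\min_{u\in U}\left\{hL(x_i,u,t_n)+(1-\lambda h)\hat v^{n+1}(x_i+hf(x_i,u,t_n))\right\},
\end{equation}
with $\hat v^N(x_i)=g(x_i)$. This method is not of first order.

\begin{lema}\label{counter}
Let $\Omega=(-2,2)$, $T=1$, $U=\{0\}$, $L=0$, $g(x)=\min(|x|,2)$ and $f(x)=\max(0,\min(1,2-x))$. Let $N>\lambda$ be even, let $k=2h/(2j+1)$ with $j\ge0$ an integer, and take the nodes $k\mathbb Z\cap\overline\Omega$. Then
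$$
\hat v^0(-1)-v(-1,0)\ge(1-\lambda h)^N\frac{k}{\sqrt{12h}} .
$$
\end{lema}
\begin{proof}
The trajectory from $-1$ ends at $0$, so $v(-1,0)=0$. The point $-1$ is a node. For a node $x_i\le1$, the point $x_i+h$ is the midpoint of the consecutive nodes $x_i+h\pm k/2$. Since $k\le2h$, all nodes reached from $-1$ in at most $N$ such steps lie in $[-1,1]$. Hence
$$
\hat v^0(-1)=(1-\lambda h)^N\frac k2\,\mathbb E|S|,
$$
where $S$ is a sum of $N$ independent random signs. We have $\mathbb ES^2=N$ and $\mathbb ES^4\le3N^2$, so H\"older's inequality gives $\mathbb E|S|\ge\sqrt{N/3}$.
\end{proof}

All the hypotheses of \cite[Theorem 3]{FN} hold in this example, with $L_u=0$, and yet for $k=2h$ the error is at least of order $\sqrt k$. The step that fails is the identification of \eqref{SL} with the infimum of a discrete cost functional, at the end of \cite[Section 3]{FN}: here that functional vanishes at $x=-1$, $n=0$. Since $\lambda$ is arbitrary, the example also applies to \cite[Theorem 3.2]{AM}.

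By monotonicity, $\hat v^n(x_i)$ is the largest value of $w^n(x_i)$ over all piecewise linear sequences that satisfy \eqref{SL} and the final condition with $\le$ in place of $=$. We keep this description and change the space of functions.

Let $k=1/(16K)$, with $K$ a positive integer, and let $x_i$ be the points of $k\mathbb Z^d/\mathbb Z^d$. Let $\mathbb P_k$ be the space of real trigonometric polynomials of degree at most $2K$ in each variable. Its dimension is smaller than the number of nodes. We call $w^0,\dots,w^N\in\mathbb P_k$ {\it admissible} if at every node
\begin{align}
&w^n(x_i)\le h\bar L+w^{n+1}(x_i+h\bar f)\qquad\forall(\bar f,\bar L)\in\mathcal F(x_i,t_n),\quad0\le n<N,\label{ad1}\\
&w^N(x_i)\le g(x_i),\qquad\|\nabla w^n(x_i)\|_\infty\le\Lambda,\quad0\le n\le N.\label{ad2}
\end{align}
The fully discrete approximation is
\begin{equation}\label{scheme}
v_{h,k}^n(x_i)=\sup\{w^n(x_i):\ w\ \hbox{admissible}\},
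\end{equation}
extended piecewise linearly on a subdivision of the grid cubes into simplices. Under (CA) the convex hull in \eqref{ad1} adds nothing.

\section{Error analysis of the method}
Evaluating $w^{n+1}$ between the nodes is not a monotone function of its nodal values. In place of monotonicity we use a positive kernel that the nodes integrate exactly. Let $\Phi$ be the tensor product of $d$ copies of the Jackson kernel \cite{DL}
$$
\varphi(t)=\frac{3}{K(2K^2+1)}\left(\frac{\sin\pi Kt}{\sin\pi t}\right)^4,
$$
which is even, has integral one over a period and has degree $2K-2$. Put $\Phi_i(y)=k^d\Phi(x_i-y)\ge0$.

\begin{lema}\label{kernel}
For $w\in\mathbb P_k$ and $y,y'\in\R^d$,
\begin{gather}
\sum_i\Phi_i(y)\,w(x_i+y'-y)=(\Phi*w)(y'),\qquad\sum_i\Phi_i(y)=1,\label{quad}\\
\sum_i\Phi_i(y)|x_i-y|+\int_{\T^d}\Phi(x)|x|\,dx\le Ck,\label{mom}\\
\|w\|_\infty\le2^d\max_i|w(x_i)|.\label{bern}
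\end{gather}
\end{lema}
\begin{proof}
The function $\Phi(\cdot-y)w(\cdot+y'-y)$ has degree less than $1/k$ in each variable, so the rectangle rule integrates it exactly. This gives \eqref{quad}. The bound $\varphi(t)\le CK(1+K|t|)^{-4}$ for $|t|\le1/2$ gives \eqref{mom}. For $d=1$, Bernstein's inequality $\|w'\|_\infty\le4\pi K\|w\|_\infty$ gives $\|w\|_\infty\le\max_i|w(x_i)|+(\pi/8)\|w\|_\infty$. Using this in each variable in turn we get \eqref{bern}.
\end{proof}

\begin{Theorem}\label{main}
Assume {\rm(A1)}. For all $h=1/N$ and $k=1/(16K)$ the approximation \eqref{scheme} is well defined and
$$
|v_{h,k}^n(x)-v(x,t_n)|\le C(h+k),\qquad x\in\T^d,\quad0\le n\le N,
$$
with $C$ independent of $h$ and $k$.
\end{Theorem}
\begin{proof}
Since $v$ is Lipschitz, it is enough to consider a node $x$.

For the lower bound let $(\bar f,\bar L)\in\mathcal F(x_i,t_n)$. We apply \eqref{seg} with $z=(x_i+x',t_n)$, $z'=(x_i,t_n)$ and $t=h$, and integrate against $\Phi(x')$. By \eqref{mom},
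$$
(\Phi*v)(x_i,t_n)\le h\bar L+(\Phi*v)(x_i+h\bar f,t_{n+1})+Ch(h+k),
$$
where the convolution is in space. Also $|\Phi*v-v|\le Ck$ and $|\nabla_x\Phi*v|\le\Lambda$. Therefore, for a large enough constant $C_0$, the sequence
$$
w^n=\Phi*v(\cdot,t_n)-C_0(h+k)(2-t_n)
$$
is admissible. Hence $v^n_{h,k}(x)\ge v(x,t_n)-C(h+k)$.

For the upper bound let $w$ be admissible. By \eqref{ad2} and \eqref{bern}, applied to the partial derivatives, every $w^j$ is Lipschitz with constant $C$. Let $u$ be any control, $y$ its trajectory from $(x,t_n)$, and put
$$
y_j=y(t_j),\qquad\ell_j=\int_{t_j}^{t_{j+1}}L(y(t),u(t),t)\,dt .
$$
Fix $j$ with $n\le j<N$. For each node $x_i$ the average
$$
(\bar f_i,\bar L_i)=\frac1h\int_{t_j}^{t_{j+1}}\bigl(f(x_i,u(t),t_j),L(x_i,u(t),t_j)\bigr)\,dt
$$
belongs to $\mathcal F(x_i,t_j)$. By (A1),
$$
|h\bar f_i-(y_{j+1}-y_j)|+|h\bar L_i-\ell_j|\le Ch(h+|x_i-y_j|).
$$
Thus \eqref{ad1} gives
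$$
w^j(x_i)\le\ell_j+w^{j+1}(x_i+y_{j+1}-y_j)+Ch(h+|x_i-y_j|).
$$
We multiply by $\Phi_i(y_j)$ and add over $i$. By \eqref{quad} and \eqref{mom},
\begin{equation}\label{tel}
(\Phi*w^j)(y_j)\le\ell_j+(\Phi*w^{j+1})(y_{j+1})+Ch(h+k).
\end{equation}
At the two ends we have
$$
w^n(x)\le(\Phi*w^n)(x)+Ck,\qquad(\Phi*w^N)(y_N)\le\sum_i\Phi_i(y_N)g(x_i)\le g(y_N)+Ck.
$$
Adding \eqref{tel} over $j$ we obtain $w^n(x)\le J_{x,t_n}(u)+C(h+k)$. It remains to take the infimum over $u$ and the supremum over $w$.
\end{proof}

\begin{remark}
No method that reads the data only at the points $(x_i,t_n)$ has a better order. Indeed, take $f=0$, $g=0$ and $L=\pm({\rm dist}(x,k\mathbb Z^d)+{\rm dist}(s,h\mathbb Z))$. The two problems have the same nodal data. At $s=0$ and the centre of a grid cube, their value functions differ by at least $k+h/2$.
\end{remark}

\section{Computation of the value function}
Formula \eqref{scheme} asks for one linear program per node. We now replace trigonometric polynomials by finite differences, and the family of linear programs by a few regularized problems that are accurate at all nodes at once. In this section and the next we assume (A1) and (A2).

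An {\it operation} is an arithmetic operation on real numbers, a comparison, an integer part, or an evaluation of $\exp$, $\log$, $f$, $L$ or $g$. The algorithm is given the constants in the assumptions. It is also given one point of $U$ in each cube that meets $U$, for a cubic grid of its choice in $\R^m$.

Fix an integer $r\ge9$ and put $p=r+4$. Let $M$ be an integer and $\theta=1/M$. From now on constants may depend on $r$ but not on $M$, and we assume $M\ge M_0$ for a large enough constant $M_0$. The algorithm has $r$ stages, indexed by $b=1,\theta,\dots,\theta^{r-1}$. Stage $b$ receives a function $\bar w$ with $|\bar w-v|\le b/2$ and uses the scales
$$
\tau=\theta^2b,\qquad\delta=\theta^3b,\qquad a=\theta^4b,\qquad\rho=\theta^5b\ge\theta^p .
$$

Let $Z$ be the grid of size $\rho$ in $\T^d\times[0,1]$, and $\sigma=1/|Z|$. Let $U_*$ contain one point of $U$ from each cube of the grid $\theta^{r+8}\mathbb Z^m$ that meets $U$. For $1\le l\le d+1$ put
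$$
\Delta_lw(z)=w(z+\rho e_l)-w(z),\qquad D_l=\frac1\rho\sum_{j=1}^p\frac{(-1)^{j-1}}j\Delta_l^j,\qquad D=(D_1,\dots,D_{d+1}).
$$
The operator $D_l$ differentiates polynomials of degree at most $p$ exactly. By Taylor's formula,
\begin{equation}\label{cons}
|D_l\psi-\partial_l\psi|\le C\rho^p\sup|\partial_l^{p+1}\psi|,
\end{equation}
the supremum being taken over the segment spanned by the stencil.

We introduce affine functionals $c_i$, $i\in\I$, on $\R^Z$. One of them is the constant $c_0=1$. Each of the others is attached to a node $z_i=(x,s)$ and is of one of three types:
\begin{align*}
{\rm(H)}\quad&c_i(w)=-\delta^{-1}\bigl(F_i\cdot Dw(z_i)+L_i\bigr),&&s\le1-a,\quad u_i\in U_*,\\
{\rm(S)}\quad&c_i(w)=\pm\delta^{-1}M^j\Delta_l^jw(z_i),&&s\le1-a,\quad1\le j\le p,\quad1\le l\le d+1,\\
{\rm(T)}\quad&c_i(w)=\delta^{-1}\bigl(w(z_i)-g(x)\bigr),&&s\ge1-2a.
\end{align*}
Here $F_i=(f(x,u_i,s),1)$ and $L_i=L(x,u_i,s)$, and all the listed choices are included. The linear part $c_i'$ of $c_i$ is supported in a stencil $S_i$. We take $S_i=\{z_i+j\rho e_l:0\le j\le p,\ 1\le l\le d+1\}$ for (H) and (S), $S_i=\{z_i\}$ for (T), and $S_0=\emptyset$. Thus $|S_i|\le s_*=(d+1)p+1$.

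The next lemma is proved in Appendix \ref{appA}. Its second part is a discrete chain rule.

\begin{lema}\label{interp}
{\rm(i)} If $c_i(w)\le2$ for all $i$, then $w\le v+C\delta$ on $Z$.

{\rm(ii)} Let $\zeta\in\R^Z$ satisfy $c_i(\zeta)\le3$ for all $i$ of type {\rm(S)}, and let $E=\exp(\zeta/\tau)$. Then, for $i$ of type {\rm(H)} or {\rm(S)},
$$
\max_{S_i}E\le2E(z_i),\qquad\left|\frac{\tau c_i'(E)}{E(z_i)}-c_i'(\zeta)\right|\le C\theta .
$$
\end{lema}

We now describe the problem solved at each stage. Let $\mathcal X$ be the set of pairs $X=(\omega,\mu)$, with $\omega\in[-1,1]^Z$ and $\mu$ a probability vector on $\I$. Define
$$
Q_i(\omega)=\frac1{25s_*}\sum_{z\in S_i}\omega_z^2,\qquad\gamma_z(\mu)=\sigma+\frac2{25s_*}\sum_{i:\,z\in S_i}\mu_i .
$$
We say that $X\in\mathcal X$ is {\it conjugate} to $Y=(Y^1,Y^2)\in\R^Z\times\R^\I$ if
\begin{equation}\label{conj}
\omega_z=\Pi\bigl(Y_z^1/\gamma_z(\mu)\bigr),\qquad\mu_i=\frac{\exp(Y_i^2-Q_i(\omega))}{\sum_j\exp(Y_j^2-Q_j(\omega))},
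\end{equation}
where $\Pi$ is the projection onto $[-1,1]$. Given a matrix $A\in\R^{\I\times Z}$, a vector $G=(G^1,G^2)$ and $\kappa>0$, problem $P(A,G,\kappa)$ is to find conjugate $X$, $Y$ with
\begin{equation}\label{prob}
\|Y+B_AX-G\|_\infty\le\kappa,\qquad B_AX=(A^T\mu,-A\omega).
\end{equation}
Stage $b$ solves this problem with
\begin{equation}\label{data}
(A\omega)_i=Mb\,c_i'(\omega),\qquad G^1=q,\qquad G_i^2=Mc_i(\bar w),\qquad\kappa=\sigma,
\end{equation}
and returns $w=\bar w+b\omega$. The vector $q$ only has to satisfy $q_z\ge4\sigma$ and $\sum_zq_z\le20$. In this section one may take $q_z=4\sigma$. The rows of $A$ have $\ell^1$ norm at most $CM^{p+4}$.

\begin{lema}\label{stage}
If $|\bar w-v|\le b/2$ on $Z$, every solution of \eqref{conj}--\eqref{data} satisfies
$$
\max_Z|w-v|\le\theta b/4,\qquad\sum_i\mu_ic_i(w)\ge0,\qquad\|A^T\mu-q\|_1\le3 .
$$
\end{lema}
\begin{proof}
Let $\phi$ be the convolution of $v$ with a smooth probability density in $(x,s)$ scaled to radius $a$. Then $|\phi-v|\le Ca$ and $|\partial_l^j\phi|\le Ca^{1-j}$ for $1\le j\le p+1$. Moreover $\phi$ satisfies \eqref{sub} with right-hand side $-Ca$. Using \eqref{cons}, $\rho=\theta a$ and $\theta^p\le\rho$, we find
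\begin{equation}\label{slack}
c_i(\phi)\le C\theta,\qquad i\ne0 .
\end{equation}

We first extract two inequalities from the discrete problem. Since $|Y_i^2-Mc_i(w)|\le\sigma$ and $0\le Q_i\le1/25$,
\begin{equation}\label{gibbs}
\bigl|\log(\mu_j/\mu_i)-M(c_j(w)-c_i(w))\bigr|\le1 .
\end{equation}
Next, let $\xi\in\R^Z$ have the sign of $\phi-w$ at every node. If $\omega_z=1$, then $w(z)\ge v(z)+b/2>\phi(z)$, so $\xi_z<0$, while $Y^1_z\ge\gamma_z$. The case $\omega_z=-1$ is symmetric, and otherwise $Y_z^1=\gamma_z\omega_z$. In all cases $Y_z^1\xi_z\le\gamma_z|\xi_z|$. The first component of \eqref{prob} then gives
\begin{equation}\label{test}
q\cdot\xi-2\sigma\|\xi\|_1\le\sum_i\mu_iT_i,\qquad T_i=(A\xi)_i+\max_{S_i}|\xi|,\quad T_0=0 .
\end{equation}

To bound $w$ from above we take $\xi=(\phi-w)/b$, for which $|\xi|\le2$. By \eqref{test} and \eqref{slack}, the mean $\bar c=\sum_i\mu_ic_i(w)$ is at most $1+46\theta$. In \eqref{gibbs} we use $\mu_j\le1$ and average over $i$ with weights $\mu_i$. This gives
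$$
c_j(w)\le\bar c+\theta(1+\log|\I|),\qquad j\in\I .
$$
Since $|\I|\le M^C$, it follows that $c_j(w)\le2$ for all $j$. The choice $j=0$ shows that $\bar c\ge0$. By Lemma \ref{interp}(i), $w\le v+C\delta$.

To bound $w$ from below we take $\xi=E-1$, with $E=\exp((\phi-w)/\tau)$. Lemma \ref{interp}(ii) applies to $\zeta=\phi-w$. For $i\ne0$ there are three cases.
\begin{itemize}
\item If $c_i(w)>1/2$ and $i$ is of type (H) or (S), then $c_i'(\zeta)\le C\theta-1/2$ by \eqref{slack}. Since $c_i'$ vanishes on constants, $(A\xi)_i\le-M^3E(z_i)/4$. Also $\max_{S_i}|\xi|\le1+2E(z_i)$. Hence $T_i\le1$.
\item If $c_i(w)>1/2$ and $i$ is of type (T), then $w(z_i)>\phi(z_i)$. Hence $-1<\xi(z_i)<0$ and $T_i\le1$.
\item If $c_i(w)\le1/2$, comparison with $c_0$ in \eqref{gibbs} gives $\mu_i\le\exp(1-M/2)$. Since $T_i\le CM^{p+4}(1+\max E)$, these indices together contribute at most $\sigma(1+\max E)$ to \eqref{test}.
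\end{itemize}
The left-hand side of \eqref{test} is at least $2\sigma\sum_zE(z)-22$. Therefore $\sigma\max E\le24$, that is,
$$
\phi-w\le\tau\log(24|Z|)\le C\theta^2b\log M\qquad\hbox{on }Z .
$$
The two bounds give $|w-v|\le\theta b/4$. In particular $|\omega_z|<1$ for all $z$, so $\|Y^1\|_1\le\sum_z\gamma_z\le2$. The last assertion now follows from \eqref{prob}.
\end{proof}

The matrix $A$ is large, but rows that belong to nearby controls are close to each other. The following lemma, proved in Appendix \ref{appB}, exploits this. It holds for arbitrary finite sets $Z$, $\I$ and stencils of size at most $s_*$.

\begin{lema}\label{solver}
Let $\mathcal P_0,\dots,\mathcal P_n$ be partitions of $\I$, each refining the next, with $\mathcal P_0$ made of singletons and with $S_i$ constant on the classes of $\mathcal P_n$. Let $A=A_0,A_1,\dots,A_n=0$ be matrices such that row $i$ of $A_j$ is supported in $S_i$ and depends only on the class of $i$ in $\mathcal P_j$. Assume that the rows of $A_j-A_{j+1}$ have $\ell^1$ norm at most $C_0M^{j+1}$, and that $|Z|,|\I|,\|G\|_\infty,1/\kappa\le M^{C_0}$. Then $P(A,G,\kappa)$ can be solved deterministically in at most
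$$
C(n,s_*,C_0)\sum_{j=0}^n(|Z|+|\mathcal P_j|)(M\log M)^{j+1}
$$
operations.
\end{lema}

\begin{Theorem}\label{cost}
Assume {\rm(A1)} and {\rm(A2)}, and let $\eta>0$. There is a deterministic algorithm that, for $0<\eps\le1$, computes a continuous piecewise linear function $v_\eps$ with $|v_\eps-v|\le\eps$ on $\overline\Omega\times[0,T]$, in at most $C_\eta\,\eps^{-(d+m+1)-\eta}$ operations.
\end{Theorem}
\begin{proof}
We start with $b=1$ and $\bar w=0$. By Lemma \ref{stage}, the piecewise linear interpolant of the output of stage $b$ has error at most $\theta b/4+C\rho\le\theta b/2$. It is therefore a valid input for the next stage, and the final error is at most $\theta^r/2$.

To count the operations of one stage, let $n=p+4=r+8$. In $\mathcal P_j$ we group the indices of type (H) that have the same node and whose controls lie in the same cube of the grid $\theta^{n-j}\mathbb Z^m$. The other indices remain singletons. Then $|\mathcal P_j|\le C|Z|M^{m(n-j)}$. For $j<n$ we obtain $A_j$ by replacing each row of $A$ by the row of a fixed member of its class, and we set $A_n=0$.

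By (A2), the rows of type (H) are Lipschitz in the control, in the $\ell^1$ norm, with constant $CM^n$. Hence the rows of $A_j-A_{j+1}$ have norm at most $CM^n\theta^{n-j-1}=CM^{j+1}$. For $j=n-1$ this is just the bound on the rows of $A$. Since $m\ge1$ and $|Z|\le2M^{(d+1)p}$, Lemma \ref{solver} bounds the cost of a stage by
\begin{equation}\label{stagecost}
C|Z|\sum_{j=0}^nM^{m(n-j)}(M\log M)^{j+1}\le C|Z|M^{mn+2}\le CM^{(d+m+1)(r+8)} .
\end{equation}
Finally we choose $r$ and $M$ so that
\begin{equation}\label{choice}
(d+m+1)\frac{r+10}{r-8}\le d+m+1+\eta,\qquad M=\max\bigl(M_0,\lceil\eps^{-1/(r-8)}\rceil\bigr).
\end{equation}
Undoing the normalization of Section 2 changes $\eps$ by a constant factor. The factor $e^{\lambda s}$ is applied to the nodal values.
\end{proof}

The exponent cannot be lowered. The argument is the standard one in information-based complexity \cite{Nov}.

\begin{Theorem}\label{lower}
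Let $\Omega=(0,1)^d$, $U=[0,1]^m$, $T=1$, $\lambda=0$, $f=0$ and $g=0$. Suppose that a deterministic algorithm, possibly adaptive, uses at most $n\ge1$ evaluations of $L$ and has maximum norm error at most $\eps$ for every $1$-Lipschitz $L$ with $|L|\le1$. Then $n\ge\frac12(8\eps)^{-(d+m+1)}$.
\end{Theorem}
\begin{proof}
Let $\Sigma$ be the set of points evaluated when $L=0$, and define $t$ by $n(2t)^{d+m+1}=1/2$. The algorithm gives the same answer for $L=0$ and for $L_1=-\min(t,{\rm dist}_\infty(\cdot,\Sigma))$. The function $L_1\le0$ equals $-t$ on at least half of the unit cube. Hence $\int_0^1L_1(x,u,s)\,ds\le-t/2$ for some $(x,u)$. The two value functions differ by at least $t/2$ at $(x,0)$, so $t\le4\eps$.
\end{proof}

\section{Computation of the controls}
The usual estimate for a feedback built from $v_\eps$ loses $\eps$ at every time step. We use instead the vector $\mu$, which describes an approximate flow of nearly optimal trajectories. In this section drawing a uniform random number also counts as an operation.

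Let $b=\theta^{r-1}$ and $\ell=Mb$, and let $Z_1\subset Z$ be nonempty. We solve the last stage with $q=4\sigma+16\,{\bf1}_{Z_1}/|Z_1|$. Let $\Psi$ be the probability density on $\T^d\times\R$ proportional to $(1-|z|^2/\ell^2)_+^{p+2}$. For $i$ of type (H) put
$$
\nu_i=M^4\mu_i,\qquad\psi_i(z)=\nu_iF_i\cdot\nabla\Psi(z-z_i),\qquad t_i(z)=\frac{2F_i\cdot(z_i-z)}{|F_i|^2},
$$
where $\nabla$ is the gradient in $(x,s)$. Let $\psi_i^\pm$ be the positive and negative parts of $\psi_i$, and $P^\pm=\sum_i\psi_i^\pm$.

Where $\psi_i>0$ we have $0<t_i<2\ell$. The map $z\mapsto z+t_i(z)F_i$ is the reflection in the hyperplane through $z_i$ orthogonal to $F_i$. It carries the density $\psi_i^+$ to $\psi_i^-$. By this symmetry and an integration by parts,
\begin{equation}\label{len}
\int t_i\psi_i^+=\frac12\int t_i\psi_i=\nu_i .
\end{equation}

A {\it trial} from a node $\bar z$ proceeds as follows.
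\begin{enumerate}
\item Draw $z$ with density $\Psi(\cdot-\bar z)$.
\item While $z\in\mathcal G=\{s<1-2\ell\}$, choose $i$ with probability $\psi_i^+(z)/P^+(z)$. Record the control $u_i$ for a time $t_i(z)$, and move to $z+t_i(z)F_i$.
\item Let $x_e$ be the final position. The trial is successful if
\begin{equation}\label{accept}
\sum_{\rm moves}t_iL_i+g(x_e)\le w(\bar z)+M^6b .
\end{equation}
\end{enumerate}
In step 2 the index is drawn by rejection. We propose $i$, among the indices with $|z_i-z|<\ell$, with probability proportional to $\nu_i$. We accept it with probability $c\,\ell^{d+2}\psi_i^+(z)/\nu_i$, where $c>0$ is a constant small enough to make this at most one. The trial is abandoned if it needs more than $M^5/\ell$ proposals in total.

\begin{lema}\label{trial}
A trial from a node chosen uniformly in $Z_1$ is successful with probability at least $1/2$.
\end{lema}
\begin{proof}
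Let $P^0=\sum_{z\in Z}q_z\Psi(\cdot-z)$. Take a measurable $\chi$ with $|\chi|\le1$ that vanishes outside $\mathcal G$, and let $\xi=\Psi*\chi$. Then $|\xi|\le1$, $|\partial_l^j\xi|\le C\ell^{-j}$ for $j\le p+1$, and $\xi$ vanishes at the nodes of type (T). Since $\rho/\ell=\theta^6$, we have $|(A\xi)_i|\le C\theta$ for type (S). For type (H), \eqref{cons} gives $|(A\xi)_i+M^4F_i\cdot\nabla\xi(z_i)|\le C\theta$. Hence
$$
\Bigl|\mu\cdot A\xi-\int\chi(P^+-P^-)\Bigr|\le C\theta,\qquad q\cdot\xi=\int\chi P^0 .
$$
By Lemma \ref{stage}, the defect $R=(P^0+P^--P^+)^+$ satisfies $\int_{\mathcal G}R\le4$.

For the analysis we remove the limit on the proposals, and before each move we kill the process with probability $R/(P^++R)$. The killed process agrees with the trial until it is killed or the trial is abandoned. We multiply all its densities by $16$, so that the initial density is at most $P^0$.

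We claim that the sum of the densities of the first $n$ positions is at most $P^0+P^-$. This is true for $n=1$. Suppose it holds for some $n$. Since $P^0+P^-\le P^++R$, the total density of departures with index $i$ from these positions is at most $\psi_i^+$. The density of the corresponding arrivals is then at most $\psi_i^-$, and the claim follows for $n+1$.

Consequently, over the whole process, departures with index $i$ have density at most $\psi_i^+$ and killings have density at most $R$. The probability of being killed is thus at most $4/16$. The expected number of proposals is at most
$$
C\ell^{-d-2}\int\sum_{|z_i-z|<\ell}\nu_i\,dz\le CM^4/\ell .
$$
By Markov's inequality the limit $M^5/\ell$ is exceeded with probability at most $C\theta$.

It remains to check \eqref{accept}. By \eqref{seg}, for a suitable constant the excess
$$
\mathsf e_i(z)=v(z+t_iF_i)-v(z)+t_i(L_i+C\ell)
$$
is nonnegative wherever $\psi_i>0$. Let $V=\Psi*v$. Using \eqref{len} and then \eqref{cons},
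\begin{align*}
\mathbb E\sum_{\rm moves}\mathsf e_i\le\sum_{\rm(H)}\int\mathsf e_i\psi_i^+
&=\sum_{\rm(H)}\nu_i\bigl(F_i\cdot\nabla V(z_i)+L_i+C\ell\bigr)\\
&\le M^4\Bigl(C\ell-\delta\sum_{\rm(H)}\mu_ic_i(V)\Bigr).
\end{align*}
We have $|w-V|\le C\ell$ and $\|A^T\mu\|_1\le23$, so
$$
\sum_{i\in\I}\mu_i(c_i(w)-c_i(V))=\ell^{-1}A^T\mu\cdot(w-V)\le C .
$$
Moreover $\sum_i\mu_ic_i(w)\ge0$, and $c_i(V)\le C\ell/\delta$ for $i$ not of type (H). Hence $-\delta\sum_{\rm(H)}\mu_ic_i(V)\le C\ell$, and the expected total excess is at most $CM^5b$. The total excess is therefore larger than $M^6b/2$ with probability at most $C\theta$.

If the process leaves $\mathcal G$, the terms with $v$ telescope, and the left-hand side of \eqref{accept} is at most $w(\bar z)+\sum\mathsf e_i+C\ell$. So the trial fails with probability at most $1/4+C\theta\le1/2$.
\end{proof}

\begin{Theorem}\label{controls}
Assume {\rm(A1)} and {\rm(A2)}, and let $\eta>0$. There is a randomized algorithm that, for $0<\eps\le1$, uses an expected number of at most $C_\eta\,\eps^{-(d+m+1)-\eta}$ operations and returns a space-time grid with a piecewise constant $U$-valued control $u_{\bar z}$ for each node $\bar z$. Whatever the random choices,
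$$
J_{x,s}(u_{\bar z})\le v(x,s)+\eps\qquad\forall(x,s)\in\overline\Omega\times[0,T],
$$
where $\bar z$ is a node nearest to $(x,s)$.
\end{Theorem}
\begin{proof}
We take $r$ and $M$ as in \eqref{choice}, run the first $r-1$ stages and set $Z_1=Z$. In each round we solve the last stage for the current $Z_1$ and make one trial from each of its nodes. If a trial is successful, we store its control, extended by a constant outside its time interval, and remove the node from $Z_1$. We stop when $Z_1$ is empty.

The polygonal path of a successful trial starts within distance $\ell$ of $\bar z$ and ends at a time within $2\ell$ of $1$. Along it, the velocity and the running cost that were used differ from $f$ and $L$ by at most $C\ell$. By Gronwall's lemma, \eqref{accept} and Lemma \ref{stage}, for $(x,s)$ within distance $C\rho$ of $\bar z$,
$$
J_{x,s}(u_{\bar z})\le v(x,s)+M^6b+C\ell\le v(x,s)+\theta^{r-8}\le v(x,s)+\eps .
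$$

By Lemma \ref{trial}, the expected size of $Z_1$ after $n$ rounds is at most $2^{-n}|Z|$. The expected number of rounds is thus at most $C\log M$. A ball of radius $\ell$ contains at most $CM^{6(d+1)}$ nodes. If the partial sums of the $\nu_i$ are stored at each node, a proposal costs at most $CM^{6(d+1)}$ operations. The trials of one round therefore have expected cost at most
$$
C|Z|M^{6(d+1)}M^5/\ell\le CM^{(d+2)(r+10)-7}.
$$
Together with \eqref{stagecost} and $m\ge1$, this bounds the total expected cost by $CM^{(d+m+1)(r+10)}$. We conclude by \eqref{choice}.
\end{proof}

\begin{remark}
The results of Sections 5 and 6 are asymptotic. The constants $C_\eta$ are large, and we have not implemented the algorithms. We do not know whether $\eta$ can be removed in general, and Theorem \ref{lower} says nothing about randomized algorithms. A finite control set can be placed in $\R$, and then (A2) follows from boundedness. In that case our exponent is $d+2+\eta$, which for small $\eta$ is below $3d/2+1$ when $d\ge3$. We do not claim that it is optimal for finite control sets.
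\end{remark}

\appendix
\section{Interpolation bounds}\label{appA}
We prove Lemma \ref{interp}.

\medskip\noindent{\it Part} (i). Let $B$ be the cardinal B-spline of degree $p$, supported in $[0,p+1]$. It is nonnegative and of class $C^1$, and has integral one. Its Fourier transform vanishes to order $p+1$ at the nonzero multiples of $2\pi$. Poisson's formula then gives the classical identity
$$
\sum_jP(j)B(j-t)=\int P(t+t')B(t')\,dt'
$$
for polynomials $P$ of degree at most $p$. Consequently
\begin{equation}\label{spline}
\sum_jB(j-t)=1,\qquad\frac d{dt}\sum_jP(j)B(j-t)=\sum_jP'(j)B(j-t).
\end{equation}
Let $\bar s=1-3a/2$. For $z=(x,s)$ with $0\le s\le\bar s$, and with $w$ extended periodically, put
$$
W(z)=\sum_{z'}w(z')B_{z'}(z),\qquad B_{z'}(z)=\prod_{l=1}^{d+1}B\bigl((z_l'-z_l)/\rho\bigr).
$$
Only the nodes in the window $z+[0,(p+1)\rho]^{d+1}$ contribute. Since $(p+2)\rho\le a/2$, the constraints (H) and (S) are available at these nodes and at the next node in each direction. By (S), for $z'$ in the window,
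\begin{equation}\label{win}
|W(z)-w(z')|+\rho|Dw(z')|\le C\delta\theta .
\end{equation}

Consider a grid line in direction $l$ through the window, and number its nodes from the first one in the window. Let $P$ be the polynomial of degree at most $p-1$ that interpolates $w$ at the first $p$ nodes. Since $|\Delta_l^pw|\le2\delta\theta^p$, we have $|w-P|\le C\delta\theta^p$ at the first $2p+2$ nodes. We apply \eqref{spline} to $P$ on each such line, and use that $D_l$ is exact on $P$. This gives
$$
\Bigl|\partial_lW(z)-\sum_{z'}D_lw(z')B_{z'}(z)\Bigr|\le C\delta\theta^p/\rho\le C\delta .
$$

For $u\in U$ choose $u_*\in U_*$ with $|u-u_*|\le C\rho$. The data at $(z,u)$ and at $(z',u_*)$ differ by at most $C\rho$. We average the constraints (H) for $u_*$ with the weights $B_{z'}(z)$ and use \eqref{win}. We obtain
$$
\partial_sW+f(x,u,s)\cdot\nabla_xW+L(x,u,s)\ge-C\delta,\qquad0\le s\le\bar s,\quad u\in U.
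$$
By (T), $W(\cdot,\bar s)\le g+C\delta$. Integrating along an arbitrary trajectory up to time $\bar s$, and using $1-\bar s\le\delta$, we get $W\le v+C\delta$. By \eqref{win} this proves the claim at the nodes with $s\le\bar s$. At the other nodes it follows directly from (T).

\medskip\noindent{\it Part} (ii). Fix $z=z_i$ and a direction $l$, and let
$$
P(t)=\sum_{j=1}^p\binom tj\Delta_l^j\zeta(z).
$$
Then $P(j)=\zeta(z+j\rho e_l)-\zeta(z)$ for $0\le j\le p$. For complex $t$ with $|t|\le M$ we have $|\binom tj|\le(2M)^j/j!$. Since $|\Delta_l^j\zeta(z)|\le3\delta\theta^j$, it follows that $|P(t)/\tau|\le20\theta$. This gives the first bound.

The entire function $R=\exp(P/\tau)-1-P/\tau$ satisfies $R'(0)=0$, and $|R|\le C\theta^2$ for $|t|\le M$. By Cauchy's estimates, $|R^{(j)}|\le C\theta^{j+2}$ on $[0,p]$ for $j\le p+1$. Now
$$
E(z+j\rho e_l)=E(z)\bigl(1+P(j)/\tau+R(j)\bigr),\qquad0\le j\le p .
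$$
Taking differences, and using \eqref{cons} with $R'(0)=0$ in the second line, we get
\begin{align*}
|\tau\Delta_l^jE(z)/E(z)-\Delta_l^j\zeta(z)|&\le C\tau\theta^{j+2}=C\delta\theta^{j+1},\\
|\tau D_lE(z)/E(z)-D_l\zeta(z)|&\le C\tau\theta^{p+3}/\rho\le C\delta\theta .
\end{align*}
These are the required bounds for types (S) and (H).\hfill$\Box$

\section{Solution of the discrete problem}\label{appB}
We prove Lemma \ref{solver} by induction on $n$.

\medskip\noindent{\it The case $A=0$.} For $\chi\in\R^\I$ let $\mu(\chi)$ be the probability vector proportional to $\exp(G^2-\chi)$. Let $\omega(\chi)_z=\Pi(G_z^1/\gamma_z(\mu(\chi)))$ and $\Gamma(\chi)_i=Q_i(\omega(\chi))$. Suppose that $\chi$ changes by $t$ in the maximum norm. Then $\log\mu_i$ and $\log\gamma_z$ change by at most $2t$, and $\omega_z^2$ by at most $4t$. Hence $\Gamma$ is a contraction with factor $4/25$.

The point $(\omega(\chi),\mu(\chi))$ is conjugate to $(G^1,G^2+\Gamma(\chi)-\chi)$. So $C\log M$ iterations from $\chi=0$ solve $P(0,G,\kappa)$, each at cost $C(|Z|+|\I|)$. This is the case $n=0$.

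The contraction also shows that every $Y$ has a unique conjugate point $X(Y)$, which depends continuously on $Y$. For any $A$, Brouwer's theorem applied to $X\mapsto X(G-B_AX)$ therefore gives conjugate $X^*$, $Y^*$ with $Y^*+B_AX^*=G$.

\medskip\noindent{\it Two inequalities.} For $X,X'\in\mathcal X$ put $\alpha_i=|\sqrt{\mu_i'}-\sqrt{\mu_i}|$ and $n_i=Q_i(\omega'-\omega)^{1/2}\le2/5$. Define
\begin{align*}
\mathcal R(X)&=\frac\sigma2|\omega|^2+\sum_i\mu_i\bigl(\log\mu_i+Q_i(\omega)\bigr),\\
\D(X,X')&=\frac16\Bigl(\sigma|\omega'-\omega|^2+\sum_i\bigl(\alpha_i^2+(\mu_i+\mu_i')n_i^2\bigr)\Bigr).
\end{align*}
Note that $|X-X'|^2\le24|Z|\,\D(X,X')$. We claim that, if $X$ is conjugate to $Y$,
\begin{equation}\label{breg}
\mathcal R(X')-\mathcal R(X)-\langle Y,X'-X\rangle\ge\D(X,X').
\end{equation}
By \eqref{conj}, $\langle Y,X'-X\rangle\le\langle\nabla\mathcal R(X),X'-X\rangle$. Thus the left-hand side is at least
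$$
\frac\sigma2|\omega'-\omega|^2+\sum_i\mu_i'\log\frac{\mu_i'}{\mu_i}+\sum_i\bigl(\mu_i'n_i^2+2(\mu_i'-\mu_i)Q_i(\omega,\omega'-\omega)\bigr),
$$
where $Q_i(\cdot,\cdot)$ is the bilinear form of $Q_i$. The relative entropy is at least $\sum_i\alpha_i^2$. We also have $|Q_i(\omega,\omega'-\omega)|\le n_i/5$ and
\begin{equation}\label{hell}
|\mu_i'-\mu_i|\le\alpha_i^2+2\alpha_i\min(\mu_i,\mu_i')^{1/2}.
\end{equation}
So the last product is bounded in absolute value by
$$
\tfrac4{25}\alpha_i^2+\tfrac45\alpha_in_i\sqrt{\mu_i'}\le\tfrac12(\alpha_i^2+\mu_i'n_i^2).
$$
Since $\mu_in_i^2\le2\mu_i'n_i^2+\alpha_i^2$, inequality \eqref{breg} follows.

Now let $n\ge1$, $A''=A_0-A_1$, $B'=B_{A_1}$ and $B''=B_{A''}$. For $X,X',\tilde X\in\mathcal X$,
$$
\langle B''(X'-X),\tilde X-X\rangle=(\mu'-\mu)\cdot A''(\tilde\omega-\omega)-(\tilde\mu-\mu)\cdot A''(\omega'-\omega).
$$
With $\tilde n_i=Q_i(\tilde\omega-\omega)^{1/2}$ we have $|(A''(\tilde\omega-\omega))_i|\le CM\tilde n_i$. By \eqref{hell}, the first term on the right is at most $CM\sum_i(2\alpha_i^2+\mu_i\tilde n_i^2)$ in absolute value. The second term is symmetric. Hence, for $\beta=C_1M$ with a constant $C_1\ge1$,
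\begin{equation}\label{rel}
|\langle B''(X'-X),\tilde X-X\rangle|\le\frac\beta2\bigl(\D(X,X')+\D(X,\tilde X)\bigr).
\end{equation}

\medskip\noindent{\it The iteration.} Put $\vartheta=\beta/(1+\beta)$ and $Y_0=0$. Let $X_0=X_{-1}$ have $\omega=0$ and $\mu$ uniform, so that $X_0$ is conjugate to $Y_0$. For $0<\kappa'\le1$, let $(X_{t+1},Y_{t+1})$ solve $P(A_1/(1+\beta),G_t,\kappa')$, where
$$
(1+\beta)G_t=G+\beta Y_t-B''X_t-\vartheta B''(X_t-X_{t-1}).
$$
Subtracting the equation for $(X^*,Y^*)$ we get
\begin{multline}\label{err}
(Y_{t+1}-Y^*)+\beta(Y_{t+1}-Y_t)+B'(X_{t+1}-X^*)\\
+B''(X_t-X^*)+\vartheta B''(X_t-X_{t-1})=\epsilon_t,\qquad\|\epsilon_t\|_\infty\le(1+\beta)\kappa' .
\end{multline}
Write
\begin{gather*}
V_t(X)=\mathcal R(X)-\mathcal R(X_t)-\langle Y_t,X-X_t\rangle,\qquad d_t=\D(X_t,X_{t-1}),\\
s_t=\langle B''(X_t-X_{t-1}),X_t-X^*\rangle .
\end{gather*}
We take the inner product of \eqref{err} with $X_{t+1}-X^*$ and consider the five terms in order.
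\begin{itemize}
\item The first is at least $V_{t+1}(X^*)$, by \eqref{breg} at $X^*$.
\item The second equals $\beta\bigl(V_{t+1}(X^*)-V_t(X^*)+V_t(X_{t+1})\bigr)$, and $V_t(X_{t+1})\ge d_{t+1}$.
\item The third vanishes and the fourth equals $-s_{t+1}$, since $B'$ and $B''$ are skew-symmetric.
\item The fifth is at least $\vartheta s_t-\vartheta\beta(d_t+d_{t+1})/2$, by \eqref{rel}.
\end{itemize}
It follows that $\mathcal E_t=(1+\beta)V_t(X^*)-s_t+\beta d_t/2$ satisfies
$$
\mathcal E_{t+1}\le\vartheta\mathcal E_t+M^C\kappa' .
$$
By \eqref{breg} and \eqref{rel}, $\mathcal E_t\ge\D(X_t,X^*)$. Also $\mathcal E_0\le(1+\beta)(1+\log|\I|)$. Therefore
$$
|X_t-X^*|\le M^C(\vartheta^{t/2}+\sqrt{\kappa'}).
$$
Going back to \eqref{err},
$$
|Y_{t+1}-Y^*|\le\vartheta|Y_t-Y^*|+M^C(\vartheta^{t/2}+\sqrt{\kappa'}).
$$
Since $|Y^*|\le M^C$ and $(1-\sqrt\vartheta)^{-1}\le CM$, we also get $|Y_t-Y^*|\le M^C(\vartheta^{t/2}+\sqrt{\kappa'})$. These exponents do not depend on $t$ or $\kappa'$. Hence, with $\kappa'=M^{-C'}$ for a large constant $C'$, the pair $(X_t,Y_t)$ solves $P(A,G,\kappa)$ after $CM\log M$ steps. Throughout, $\|G_t\|_\infty\le M^C$.

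\medskip\noindent{\it The inner problems.} The rows of $A_1$ and the stencils are constant on each class $c\in\mathcal P_1$. We replace the index set by $\mathcal P_1$, and $G_t^2$ by
$$
\hat G_c^2=\log\sum_{i\in c}\exp G_{t,i}^2 .
$$
Given a solution $(\omega,\hat\mu)$, $(Y^1,\hat Y^2)$ of this smaller problem, put
$$
\mu_i=\hat\mu_c\exp(G_{t,i}^2-\hat G_c^2),\qquad Y_i^2=\hat Y_c^2+G_{t,i}^2-\hat G_c^2,\qquad i\in c .
$$
This gives a conjugate pair for the inner problem, with the same residual in \eqref{prob}.

Since $\beta\ge M$, the matrices $A_j/(1+\beta)$, $1\le j\le n$, satisfy the hypotheses of the lemma for the smaller problem, with $n-1$ in place of $n$ and a larger constant $C_0$. Each of the $CM\log M$ steps costs $C(|Z|+|\mathcal P_0|)$ operations plus one smaller problem. The stated bound follows by induction.\hfill$\Box$

\end{document}
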